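\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A parameter-free heavy-ball method with curve searches\\ attains Polyak's optimal rate globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's heavy-ball method converges with the optimal factor
$q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, provided that it is tuned with the extreme
curvatures of the objective and started near the solution. We remove both
requirements. We give a closed formula for the momentum weight that, on quadratics,
contracts the heavy-ball energies of all constant weights at once, so that the best
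weight never has to be estimated. Combined with the parabolic curve search of
Donnini, Lapucci and Mansueto, the formula yields a monotone method that uses the last
two iterates and no constant of the problem. On strongly convex functions with
Lipschitz Hessian, from any starting pair, it reduces the optimality gap by a factor
$\epsilon$ within
$\frac{\ln(1/\epsilon)}{2\ln(1/q)}+\mathcal O\big(\sqrt\kappa\,(\chi+\ln\kappa+\ln\ln(1/\epsilon))\big)$
iterations, where $\chi$ is a scale-free measure of the initial gap that vanishes for
quadratics. The bound does not depend on the dimension, and its leading term matches
the lower bound for quadratics, constant included. On smooth nonconvex functions the
same method has $\mathcal O(\epsilon^{-2})$ iteration complexity. If it converges to a
nonsingular minimizer, it eventually stops backtracking and attains Polyak's factor for
the Hessian at that point.
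\end{abstract}

\noindent\textbf{MSC:} 90C25, 90C26, 90C30, 65Y20

\section{Introduction}
We consider the unconstrained problem
\[
\min_{x\in\mathbb R^n}f(x),
\]
with $f$ continuously differentiable, and methods that try steps of heavy-ball type,
\begin{equation}\label{eq:hb}
s_k=-\alpha_k\nabla f(x^k)+\beta_k(x^k-x^{k-1}).
\end{equation}
Suppose that the Hessian of $f$ has its eigenvalues in $[\mu,L]$, with $\mu>0$, and let
\begin{equation}\label{eq:polyak}
\kappa=\frac L\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\alpha^\star=\frac{4}{(\sqrt L+\sqrt\mu)^2},\qquad \beta^\star=q^2 .
\end{equation}
Polyak \cite{polyak} proved that the constant choice $(\alpha^\star,\beta^\star)$ gives
local convergence with factor $q$. This amounts to about
$\frac14\sqrt\kappa\ln(1/\epsilon)$ iterations for a relative accuracy $\epsilon$ in the
objective, which is the best possible in high dimension \cite{nesterov}. However, $\mu$
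and $L$ are rarely known, and away from the solution this tuning can cycle
\cite{lrp}. In fact, no constant tuning based on $\mu$ and $L$ is both globally
convergent and accelerated, even if the Hessian is Lipschitz continuous \cite{gtd}.

Donnini, Lapucci and Mansueto \cite{dlm} proposed to globalize \eqref{eq:hb} by
backtracking along a parabola that ends at $x^k+s_k$ and leaves $x^k$ in a
gradient-related direction. Their aim was to gain global convergence without giving up
Polyak's rate. They proved global convergence, and an $\mathcal O(\epsilon^{-2})$ bound
under the hypothesis $\|s_k\|\le c\|\nabla f(x^k)\|$. That the fast rate survives was
observed on an example with $\alpha^\star$ and $\beta^\star$ known. Two questions
therefore remain. Can a heavy-ball method with a curve search be proved to have
Polyak's rate? And how should $\alpha_k$ and $\beta_k$ be chosen when nothing is known
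about $f$?

The closest results we know of are the following. Liu et al.\ \cite{liu} run gradient
descent until a test certifies that Polyak's method will converge. This gives the
asymptotic factor $q$, but it needs $\mu$, $L$ and a regularity constant of the
Hessian and, as they point out, it does not give an accelerated total complexity.
Orvieto \cite{orvieto26} obtains a global accelerated bound for an $M$-Lipschitz Hessian
by tuning constant parameters with $\mu$, $L$, $M$ and the initial gap. In terms of
\begin{equation}\label{eq:chi}
\chi=\frac{M\sqrt{f(x^0)-f^\star}}{\mu^{3/2}},
\end{equation}
his bound is $48\sqrt{\kappa+\chi}\,\ln(8/(5\epsilon))$. Outside the class
\eqref{eq:hb}, and for large $\kappa$, the coefficient of $\sqrt\kappa\ln(1/\epsilon)$ is
$1$ in the classical bound for Nesterov's method \cite{nesterov} and $1/2$ for the triple
momentum method \cite{tmm}. It is asymptotically $1/(2\sqrt2)$ for the method of
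\cite{c2m} on $C^2$ functions. These three methods use $\mu$ and $L$. Restart schemes
recover the order $\sqrt\kappa$ without them (see, e.g., \cite{sm}), and local acceleration
can be obtained by estimating $\mu$ online \cite{clw}. Finally, the hybrids of Karimi and
Vavasis \cite{kv17,kv21} are conjugate gradient methods on quadratics and have
guarantees of Nesterov's type otherwise.

We answer both questions with one rule. Let $\hat\beta\ge0$ be the momentum weight that
minimizes a quadratic model of $f$ on the plane of the steps \eqref{eq:hb}, as in
memory gradient and subspace methods \cite{mc,ys,gmm}. We use instead the weight
\[
\beta=\frac{\hat\beta}{2+\hat\beta}.
\]
Each constant weight $b\in[0,1]$ has an energy that the heavy-ball method with that
weight multiplies by $b$ at every step on a quadratic. We show that the single choice
above does at least as well for all these energies simultaneously
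(Lemma~\ref{lem:id}). The optimal weight $\beta^\star$ then appears in the analysis only.

Our main result is Proposition~\ref{prop:main}. For a strongly convex $f$ with Lipschitz
Hessian, the curve search of \cite{dlm} applied to this step reaches relative accuracy
$\epsilon$, from any starting pair, within
\begin{equation}\label{eq:intro}
\frac{\ln(1/\epsilon)}{2\ln(1/q)}
+\mathcal O\Big(\sqrt\kappa\,\big(\chi+\ln\kappa+\ln\ln(1/\epsilon)\big)\Big)
\end{equation}
iterations. The first term is at most $\frac14\sqrt\kappa\ln(1/\epsilon)$ and cannot be
improved. The second shows that the initial phase also has length of order
$\sqrt\kappa$, up to logarithms, for fixed $\chi$. An iteration without backtracking costs
one gradient and two function values. We are not aware of an earlier heavy-ball method,
tuned or not, with a global bound of this form. The dependence on $\chi$ is worse than
in \cite{orvieto26}, so \eqref{eq:intro} does not subsume that result.

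Section~\ref{sec:method} describes the method and bounds its complexity on nonconvex
functions. Section~\ref{sec:energy} proves the energy identity and treats quadratics.
Section~\ref{sec:general} contains the local and global results for general functions,
and Section~\ref{sec:concl} concludes.

\section{A curve search method with self-tuned momentum}\label{sec:method}

We write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and
\[
f_k=f(x^k),\quad g_k=\nabla f(x^k),\quad v_k=x^k-x^{k-1},\quad y_k=g_k-g_{k-1},\quad
D_k=f_k-f_{k+1}.
\]
The method is stated in Algorithm~\ref{alg}. We assume that it never meets a point with
$g_k=0$. If it does, our arguments apply up to that iteration.

\begin{algorithm}[ht]
\caption{Self-tuned heavy-ball method with curve search}\label{alg}
\KwData{two distinct points $x^{-1},x^0\in\mathbb R^n$.}
\For{$k=0,1,\dots$, as long as $g_k\ne0$}{
$h_k=\dfrac{2}{\|v_k\|^2}\Big[f\Big(x^k-\dfrac{\|v_k\|}{\|g_k\|}g_k\Big)-f_k+\|v_k\|\|g_k\|\Big]$\;
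$d_k=-\eta_kg_k$, where $\eta_k=1/h_k$ if $h_k>0$ and $\eta_k=1$ otherwise\;
$\theta_k=g_k^\top y_k/\|g_k\|^2$,\quad $z_k=v_k+\theta_kd_k$,\quad
$N_k=-g_k^\top z_k$,\quad $Z_k=y_k^\top z_k$\;
$\beta_k=\dfrac{N_k}{N_k+2Z_k^+}$ if $N_k>0$ and $|1-\theta_k|\le\frac12$, and $\beta_k=0$ otherwise\;
$s_k=d_k+\beta_kz_k$,\quad $\gamma_k(t)=x^k+td_k+t^2(s_k-d_k)$\;
let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$f(\gamma_k(t))\le f_k+\frac14t\,g_k^\top d_k$\;
$x^{k+1}=\gamma_k(t_k)$\;
}
\end{algorithm}

The trial step has the form \eqref{eq:hb} with $\alpha_k=(1+\beta_k\theta_k)\eta_k>0$. The
parabola and the Armijo condition are those of \cite{dlm}. Since $\gamma_k'(0)=d_k$ is a
descent direction, the search terminates. Moreover $f_{k+1}<f_k$, so $v_{k+1}\neq0$ and
the next iteration is well defined.

\begin{remark}
On a strongly convex quadratic, $x^k+d_k$ is the Cauchy point, $z_k$ is conjugate to
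$d_k$, and the minimizer of $f$ on the plane is $x^k+d_k+\hat\beta z_k$ with
$\hat\beta=N_k/Z_k$. This construction is classical \cite{partan,mc,ys}. The test on
$1-\theta_k=g_k^\top g_{k-1}/\|g_k\|^2$ is Powell's \cite{powell77}. The method thus
shares its ingredients with conjugate gradients, and $s_k$ is always a descent
direction. The new element is the denominator $N_k+2Z_k$ in place of $Z_k$.
Proposition~\ref{prop:plane} shows that this change matters.
\end{remark}

Let $G_k=-g_k^\top d_k=\eta_k\|g_k\|^2$. The definition of $\beta_k$ gives
\begin{equation}\label{eq:beta}
0\le\beta_k\le1,\qquad \beta_k|\theta_k|\le\tfrac32,\qquad
0\le\beta_k^2Z_k^+\le\tfrac12\beta_kN_k .
\end{equation}
Consequently, for $t\in[0,1]$,
\begin{equation}\label{eq:curve}
g_k^\top(\gamma_k(t)-x^k)=-tG_k-t^2\beta_kN_k,\qquad
\|\gamma_k(t)-x^k\|\le\tfrac52t\|d_k\|+t^2\beta_k\|v_k\| .
\end{equation}
The Armijo condition reads $D_k\ge t_kG_k/4$.

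\subsection{Complexity in the nonconvex case}

The weights $\beta_k$ may be equal to one, and we do not assume
$\|s_k\|\le c\|g_k\|$. We use instead the fact that a backtrack along the parabola
divides the momentum term by four.

\begin{proposition}\label{prop:nc}
Let $\nabla f$ be $L$-Lipschitz. Let $\bar L=L$ if $f$ is strictly convex, and
$\bar L=\max\{L,1\}$ otherwise. If $\|g_k\|\ge\epsilon$ for $i\le k<j$, then
\[
j-i\le\frac{360\bar L(f_i-f_j)}{\epsilon^2}+\frac{6\bar L\|v_i\|}{\epsilon}.
\]
In particular, if $f$ is bounded below, an iterate with $\|g_k\|<\epsilon$ is found in
$\mathcal O(\epsilon^{-2})$ iterations.
\end{proposition}
\begin{proof}
We have $h_k\le L$, and $h_k>0$ if $f$ is strictly convex, so $\eta_k\ge1/\bar L$. Put
$a_k=t_k\|d_k\|$. Since $D_k\ge a_k\|g_k\|/4$, the sum of the $a_k$ over $i\le k<j$ is at
most $4(f_i-f_j)/\epsilon$. If $t_k<1$, then $2t_k$ was rejected, and the descent lemma
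together with \eqref{eq:curve} gives
\begin{equation}\label{eq:rej}
3a_k\|g_k\|<L\big(5a_k+4t_k^2\|v_k\|\big)^2 .
\end{equation}
Call iteration $k$ \emph{braking} if $t_k<1$ and $\|v_k\|>10a_k$.

If $k$ is not braking, then $a_k\ge\|g_k\|/(75\bar L)$. This is clear when $t_k=1$, and
otherwise the right-hand side of \eqref{eq:rej} is at most $225La_k^2$. Hence at most
$300\bar L(f_i-f_j)/\epsilon^2$ iterations are not braking.

If $k$ is braking, we use $t_k\le\frac12$ and $t_k\le\bar La_k/\|g_k\|$ to write
\[
(5a_k+4t_k^2\|v_k\|)^2\le50a_k^2+32t_k^4\|v_k\|^2
\le5a_k\|v_k\|+4\bar La_k\|v_k\|^2/\|g_k\| .
\]
By \eqref{eq:rej}, the ratio $r=\bar L\|v_k\|/\|g_k\|$ satisfies $3<5r+4r^2$, and so
$\|v_k\|\ge\epsilon/(3\bar L)$. By \eqref{eq:curve}, braking iterations have
$\|v_{k+1}\|\le\frac12\|v_k\|$, and all iterations have
$\|v_{k+1}\|\le\|v_k\|+\frac52a_k$. Summing these inequalities,
\[
\tfrac12\sum_{k\text{ braking}}\|v_k\|\le\|v_i\|+10(f_i-f_j)/\epsilon .
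\]
Thus at most $6\bar L\|v_i\|/\epsilon+60\bar L(f_i-f_j)/\epsilon^2$ iterations are braking.
\end{proof}

\section{Contracting all heavy-ball energies at once}\label{sec:energy}

For $k\ge-1$ and $b\in[0,1]$ we define
\[
S_k=v_{k+1}^\top y_{k+1},\qquad P_k=-g_k^\top v_{k+1},\qquad
E_k(b)=S_k-(1-b)P_k=v_{k+1}^\top(g_{k+1}-b\,g_k).
\]
When the heavy-ball method with constant parameters $(\alpha,b)$ is applied to a
quadratic, each step multiplies $E_k(b)+\alpha g_k^\top g_{k+1}$ by $b$. This is the
classical invariant of a three-term recurrence, weighted by the Hessian; see
\cite{orvieto25} for the use of that invariant as a Lyapunov function. If consecutive
gradients are orthogonal, $\alpha$ drops out of it. The next lemma takes care of $b$. It is
purely algebraic and holds for any $f$.

\begin{lemma}\label{lem:id}
For all $k\ge0$ and $b\in[0,1]$,
\begin{equation}\label{eq:id}
(G_k+\beta_k^2Z_k)-(1-b)(G_k+\beta_kN_k)
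=bE_{k-1}(b)+R_k(b)+b(1-\theta_k)(1+b\theta_k)G_k,
\end{equation}
where $R_k(b)=(\beta_k-b)\big[(\beta_k+b)Z_k-(1-b)N_k\big]$. If
$|1-\theta_k|\le\frac12$, then $R_k(b)\le Z_k^-$ for every $b\in[0,1]$.
\end{lemma}
\begin{proof}
We drop the index $k$. From $v=z-\theta d$ and $y^\top d=-\theta G$ we get
\begin{equation}\label{eq:prev}
g^\top v=\theta G-N,\qquad S_{k-1}=Z+\theta^2G .
\end{equation}
Therefore
\[
bE_{k-1}(b)=b(1-b)g^\top v+b^2S_{k-1}=b^2Z-b(1-b)N+b\big[(1-b)\theta+b\theta^2\big]G,
\]
and \eqref{eq:id} follows by comparing the coefficients of $Z$, $N$ and $G$.

Now let $|1-\theta|\le\frac12$. If $N>0$ and $Z\ge0$, then $\beta(N+2Z)=N$, that is,
$\beta Z-N=-\beta(N+Z)$. The bracket in $R$ equals $(b-\beta)(N+Z)$, and
\[
R(b)=-(\beta-b)^2(N+Z)\le0 .
\]
If $N>0$ and $Z<0$, then $\beta=1$ and $R(b)=(1-b)[(1+b)Z-(1-b)N]\le0$. If $N\le0$, then
$\beta=0$ and $R(b)=-b^2Z+b(1-b)N\le Z^-$.
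\end{proof}

Contraction of $E_k(b)$ is useful when $E_k(b)$ dominates $S_k$. The following inequality,
of Kantorovich--Wielandt type, shows that for orthogonal gradients this is so whenever
$b>\beta^\star$.

\begin{lemma}\label{lem:coer}
Suppose that $y_{k+1}=Hv_{k+1}$ for a symmetric $H$ with $\mu I\preceq H\preceq LI$. Then
\[
(1-q^2)P_k\le S_k+\alpha^\star g_k^\top g_{k+1}.
\]
\end{lemma}
\begin{proof}
Let $v=v_{k+1}$, $y=y_{k+1}$ and $m=\sqrt{\mu L}$. From $(H-\mu I)(LI-H)\succeq0$ we have
$\|y\|^2+m^2\|v\|^2\le(L+\mu)S_k$, so $\|y+mv\|^2\le(\sqrt L+\sqrt\mu)^2S_k$. Hence
\[
0\le\|y+mv+2g_k\|^2\le(\sqrt L+\sqrt\mu)^2S_k+4g_k^\top g_{k+1}-4mP_k .
\]
It remains to note that $4m/(\sqrt L+\sqrt\mu)^2=1-q^2$.
\end{proof}

We shall also use the elementary bounds
\begin{equation}\label{eq:q}
\frac1{\sqrt\kappa}\le1-q^2\le\frac4{\sqrt\kappa},\qquad
\frac1{2\ln(1/q)}\le\frac{\sqrt\kappa}4 .
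\end{equation}
When $f$ is $\mu$-strongly convex we write $F_k=f_k-f^\star$, and we recall that
$\|g_k\|^2\ge2\mu F_k$.

\subsection{The quadratic case}

\begin{proposition}\label{prop:quad}
Let $f$ be a quadratic with Hessian $\mu I\preceq H\preceq LI$, where $0<\mu<L$. For every
starting pair, Algorithm~\ref{alg} never backtracks, and for all $k\ge1$
\[
E_k(b)\le bE_{k-1}(b)\quad\text{for all }b\in[0,1],\qquad
F_k\le11\sqrt\kappa\,k\,q^{2(k-1)}F_0 .
\]
\end{proposition}
\begin{proof}
Here $h_k=g_k^\top Hg_k/\|g_k\|^2$ and $y_k=Hv_k$, so that
\[
d_k^\top Hd_k=G_k,\qquad d_k^\top Hz_k=0,\qquad z_k^\top Hz_k=Z_k\ge0 .
\]
By \eqref{eq:beta},
$f_k-f(x^k+s_k)=G_k+\beta_kN_k-\frac12(G_k+\beta_k^2Z_k)\ge\frac12(G_k+\beta_k^2Z_k)$.
Thus $t_k=1$, and
\[
S_k=G_k+\beta_k^2Z_k\le2D_k,\qquad P_k=G_k+\beta_kN_k .
\]
Moreover $g_{k+1}^\top d_k=-G_k+s_k^\top Hd_k=0$, so $\theta_k=1$ for $k\ge1$. The first
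inequality now follows from Lemma~\ref{lem:id}.

For $b\in(q^2,1]$, Lemma~\ref{lem:coer} gives $E_k(b)\ge\frac{b-q^2}{1-q^2}S_k$. Also
$S_k\ge G_k\ge2F_k/\kappa$ and $E_0(b)\le S_0\le2F_0$. With \eqref{eq:q} we obtain
\[
F_k\le\frac{4\sqrt\kappa\,b^k}{b-q^2}\,F_0 .
\]
If $q^2(1+1/k)\le1$, we take $b$ equal to this number and use $4e<11$. Otherwise
$q^{2k}>1/e$, and the claim follows from $F_k\le F_0$.
\end{proof}

It is essential that the starting pair is arbitrary, because on a general function we
do not control the state in which the iterates reach the region where $f$ is nearly
quadratic. Conjugate gradients are known to be sensitive to a wrong start
\cite{cw,powell76}. The next example shows that the undamped weight $\hat\beta$ can lose
acceleration altogether, without Powell's test noticing.

\begin{proposition}\label{prop:plane}
For all $0<\mu<L$ there are a quadratic on $\mathbb R^4$ with Hessian eigenvalues $\mu$
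and $L$, and a sequence $\{x^k\}_{k\ge-1}$, such that for all $k\ge0$ the point $x^{k+1}$
minimizes $f$ on $x^k+\operatorname{span}\{g_k,v_k\}$, $g_k^\top g_{k-1}=0$, $F_k>0$ and
$F_{k+1}\ge(1-8/\kappa)F_k$.
\end{proposition}
\begin{proof}
Identify $\mathbb R^4$ with $\mathbb C^2$ and let $f(x)=\frac12(\mu|x_1|^2+L|x_2|^2)$. Put
\[
r=\frac{\kappa-1}{\kappa+1},\qquad b=\frac{r^2}{2-r^2}=1-\frac{8\kappa}{\kappa^2+6\kappa+1}.
\]
Let $\zeta$ be a root of $\zeta^2-(1+b)r\zeta+b=0$. Since $(1+b)^2r^2=2b(1+b)<4b$, we have
$|\zeta|^2=b$ and $\operatorname{Re}\zeta^2=b^2$. Define
$x^k=(\zeta^k/\mu,(-\zeta)^k/L)$. Then $F_{k+1}=bF_k$, consecutive gradients
$g_k=(\zeta^k,(-\zeta)^k)$ are orthogonal, and the equation for $\zeta$ gives
\[
x^{k+1}-x^{k-1}=(1+b)\Big(v_k-\frac{2}{L+\mu}\,g_k\Big).
\]
So $x^{k+1}$ lies in the required plane, whose directions are spanned by $g_k$ and
$x^{k+1}-x^{k-1}$. It is the minimizer there, because $g_{k+1}^\top g_k=0$ and
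\[
g_{k+1}^\top(x^{k+1}-x^{k-1})
=(\mu^{-1}+L^{-1})\,|\zeta|^{2k-2}\big(|\zeta|^4-\operatorname{Re}\zeta^2\big)=0 .\qedhere
\]
\end{proof}

\section{The case of nonquadratic functions}\label{sec:general}

The energies involve consecutive iterates only, and not the minimizer. It will
therefore be enough that $f$ is close to a quadratic on the scale of a single step.

\begin{definition}
Fix $0<\mu<L$ and let $0\le\omega\le1/32$. A closed ball $B$ centered at $x^k$ and
containing $x^{k-1}$ is \emph{$\omega$-quadratic} if $f$ is $C^2$ near $B$ and
\[
\mu I\preceq\nabla^2f(x)\preceq LI,\qquad
\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega\mu\qquad\text{for all }x,x'\in B .
\]
Iteration $k$ is \emph{$\omega$-regular} if such a ball exists and contains $x^k+s_k$.
\end{definition}

\begin{lemma}\label{lem:step}
If $B$ is $\omega$-quadratic, every $t\in(0,1]$ with $\gamma_k(t)\in B$ satisfies the
Armijo condition. If iteration $k$ is $\omega$-regular, then $t_k=1$,
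$\eta_k\in[1/L,1/\mu]$ and the following hold:
\begin{enumerate}[(a)]
\item $G_k\le2S_k$, $\;S_k\le\frac32P_k$ and $P_k\le4D_k$;
\item $|g_k^\top g_{k+1}|\le8\omega\sqrt{\mu L}\,S_k$;
\item if $|1-\theta_k|\le\frac12$, then $G_k\le5S_{k-1}$, $\;S_k\le9S_{k-1}$ and, for all
$b\in[0,1]$,
\[
E_k(b)\le bE_{k-1}(b)+110\,\omega S_{k-1}+3|1-\theta_k|G_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$ where possible. Let $\mathcal H$ be the convex hull of the Hessians
on $B$. Any two of its elements differ by at most $\omega\mu$ in norm. The point used to
compute $h$ lies in $B$, so by Taylor's formula there are $H',H''\in\mathcal H$ with
$h=g^\top H'g/\|g\|^2$ and $y=H''v$. In particular $h\in[\mu,L]$, and
\[
d^\top H'd=G,\qquad d^\top H''v=-\theta G,\qquad v^\top H''v=S_{k-1}.
\]
Put $\ell=\|v\|+|\theta|\|d\|$. Expanding $z=v+\theta d$ and using \eqref{eq:prev}, we get
for every $H\in\mathcal H$
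\begin{equation}\label{eq:model}
|d^\top Hd-G|\le\omega\mu\|d\|^2,\qquad |d^\top Hz|\le\omega\mu\|d\|\ell,\qquad
|z^\top Hz-Z|\le\omega\mu\ell^2 .
\end{equation}
Since $z^\top Hz\ge0$, the last bound also holds with $Z^+$ in place of $Z$.

Let $T=G+\beta^2Z^+$. We have $\mu\|d\|^2\le G$ and $\mu\|v\|^2\le S_{k-1}=Z+\theta^2G$.
By \eqref{eq:beta}, it follows that $\mu\beta^2\|v\|^2\le\frac94T$ and
\begin{equation}\label{eq:T}
\sqrt\mu\,\|d\|\le\sqrt G\le\sqrt T,\qquad \sqrt\mu\,\beta\ell\le3\sqrt T,\qquad
T\le G+\tfrac12\beta N .
\end{equation}
For $u=\gamma_k(t)-x^k=td+t^2\beta z$, inequalities \eqref{eq:model} and \eqref{eq:T} yield
\begin{equation}\label{eq:uHu}
u^\top Hu\le(1+16\omega)t^2T\le\tfrac32t^2T,\qquad |s^\top Hs-T|\le16\omega T .
\end{equation}
If $\gamma_k(t)\in B$, Taylor's formula and \eqref{eq:curve} now give
\[
f(\gamma_k(t))-f_k\le-tG-t^2\beta N+\tfrac34t^2\big(G+\tfrac12\beta N\big)
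\le-\tfrac14\big(tG+t^2\beta N\big).
\]
This proves the first assertion.

Let the iteration be $\omega$-regular. Then $t_k=1$, and the last display gives
$P_k=G+\beta N\le4D_k$. Also $y_{k+1}=Hs$ for some $H\in\mathcal H$, so
$\frac12T\le S_k\le\frac32T$ by \eqref{eq:uHu}. As $G\le T\le P_k$, (a) follows.

For (b), we have $-\eta\,g^\top g_{k+1}=d^\top g_{k+1}=(d^\top Hd-G)+\beta d^\top Hz$. By
\eqref{eq:model} and \eqref{eq:T}, this is at most $4\omega\|d\|\sqrt{\mu T}$ in absolute
value. Dividing by $\eta$ and using $\|g\|^2=hG\le LT$, we get
$|g^\top g_{k+1}|\le4\omega\sqrt{\mu L}\,T\le8\omega\sqrt{\mu L}\,S_k$.

For (c), the last inequality in \eqref{eq:model} implies
\[
S_{k-1}-\theta^2G=Z\ge-\omega\mu\ell^2\ge-2\omega(S_{k-1}+\theta^2G).
\]
Hence $\theta^2G\le\frac{17}{15}S_{k-1}$ and $Z^-\le5\omega S_{k-1}$. Since
$\theta\ge\frac12$, we get $G\le5S_{k-1}$. Since $Z^+\le S_{k-1}$, we then get
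$T\le6S_{k-1}$ and $S_k\le9S_{k-1}$. By \eqref{eq:uHu},
\[
S_k\le G+\beta^2Z+Z^-+96\,\omega S_{k-1}.
\]
We subtract $(1-b)P_k=(1-b)(G+\beta N)$ and apply Lemma~\ref{lem:id}, with
$R_k(b)\le Z^-$ and $b(1+b\theta)\le3$.
\end{proof}

\subsection{Local convergence analysis}

\begin{lemma}\label{lem:sharp}
Let $\xi\in(0,\frac12)$ and $\rho=q^2+2\xi(1-q^2)$. If all iterations $k\ge K$ are
$\omega$-regular with $\omega=\xi^2/(300\kappa)$, then
\[
\|g_k\|^2\le\frac{24L}{\xi}\,\rho^{\,k-K}D_K\qquad\text{for all }k\ge K .
\]
\end{lemma}
\begin{proof}
Take $b=q^2+\xi(1-q^2)$, so that $1-b=(1-\xi)(1-q^2)$. By Lemma~\ref{lem:coer},
Lemma~\ref{lem:step}(b) and $\alpha^\star\sqrt{\mu L}\le1$,
\begin{equation}\label{eq:low}
E_k(b)\ge\xi S_k-\alpha^\star|g_k^\top g_{k+1}|\ge(\xi-8\omega)S_k\ge\tfrac12\xi S_k
\qquad(k\ge K).
\end{equation}
Let $k>K$. Lemma~\ref{lem:step}(b), applied to iteration $k-1$, gives
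\[
|1-\theta_k|G_k=\eta_k|g_k^\top g_{k-1}|\le8\omega\sqrt\kappa\,S_{k-1}.
\]
We claim that $E_k(b)\le bE_{k-1}(b)+134\,\omega\sqrt\kappa\,S_{k-1}$. If
$|1-\theta_k|\le\frac12$, this follows from Lemma~\ref{lem:step}(c). Otherwise $\beta_k=0$
and $P_k=G_k$, so
\[
E_k(b)\le S_k\le\tfrac32G_k\le3|1-\theta_k|G_k\le24\,\omega\sqrt\kappa\,S_{k-1},
\]
and the claim holds because $E_{k-1}(b)\ge0$. By \eqref{eq:low} and \eqref{eq:q},
\[
E_k(b)\le\Big(b+\frac{268\,\omega\sqrt\kappa}{\xi}\Big)E_{k-1}(b)
\le\Big(b+\frac{\xi}{\sqrt\kappa}\Big)E_{k-1}(b)\le\rho E_{k-1}(b).
\]
Finally, $\|g_k\|^2\le LG_k\le2LS_k\le4LE_k(b)/\xi$ and $E_K(b)\le S_K\le6D_K$.
\end{proof}

The next result needs neither convexity nor a Lipschitz Hessian.

\begin{proposition}\label{prop:local}
Suppose that the iterates of Algorithm~\ref{alg} converge to a local minimizer $x^\star$,
that $f$ is $C^2$ near $x^\star$, and that $\nabla^2f(x^\star)$ is positive definite with
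condition number $\kappa_\star$. Then $t_k=1$ for all large $k$, and
\[
\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le\frac{\sqrt{\kappa_\star}-1}{\sqrt{\kappa_\star}+1}.
\]
\end{proposition}
\begin{proof}
Choose $0<\mu<L$ so that $(\mu,L)$ contains the spectrum of $\nabla^2f(x^\star)$. Since
$v_k\to0$, eventually $h_k\ge\mu$. Hence $d_k\to0$, and $s_k\to0$ by \eqref{eq:curve}. For
each $\omega\in(0,1/32]$, all late iterations are then $\omega$-regular. We apply
Lemma~\ref{lem:sharp} and use $\mu\|x^k-x^\star\|\le\|g_k\|$ for large $k$. It remains to let
$\xi\to0$ and to let $\mu$ and $L$ tend to the extreme eigenvalues.
\end{proof}

\subsection{Global complexity analysis}

\begin{assumption}\label{ass}
The function $f$ is $C^2$, with $\mu I\preceq\nabla^2f(x)\preceq LI$ and
$\|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|$ for all $x,x'\in\mathbb R^n$, where
$\mu,M>0$ and $L\ge2\mu$.
\end{assumption}

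The condition $L\ge2\mu$ can always be met by enlarging $L$. We put $\Lambda=\mu^3/M^2$, so
that $\chi=\sqrt{F_0/\Lambda}$. We first show that an iteration is regular unless $f$
decreases by a fixed fraction of $\Lambda$ around it.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{ass} hold and let $\omega\le1/32$. Iteration $k$ is $\omega$-regular in
each of the following cases:
\begin{enumerate}[(a)]
\item $k\ge2$ and $\omega\ge25\sqrt{(f_{k-2}-f_{k+1})/\Lambda}$;
\item $t_k=1$ and $\omega\ge2\sqrt{\max\{S_{k-1},S_k\}/\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a ball of radius $r$, two Hessians differ by at most $2Mr$. Part (b) follows, because
$\mu\|v_k\|^2\le S_{k-1}$ and $\mu\|s_k\|^2\le S_k$.

For (a), let $j\ge1$. If $\beta_j>0$, then $N_j>0$ and \eqref{eq:prev} gives
$g_j^\top v_j\le\frac32G_j$. Strong convexity then yields
$\mu\|v_j\|^2\le2D_{j-1}+2g_j^\top v_j\le2D_{j-1}+3G_j$. Together with \eqref{eq:curve} and
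$\mu\|d_j\|^2\le G_j$, this shows, whatever the value of $\beta_j$, that
\[
\mu\|\gamma_j(t)-x^j\|^2\le4D_{j-1}+\tfrac{37}2\,tG_j\le150(D_{j-1}+D_j)
\qquad\text{for }0\le t\le\min\{1,2t_j\}.
\]
Let $B$ be the ball centered at $x^k$ with radius $\sqrt{150(f_{k-2}-f_{k+1})/\mu}$. The
case $j=k-1$ shows that $x^{k-1}\in B$, so $B$ is $\omega$-quadratic. The case $j=k$ shows
that $\gamma_k(t)\in B$ for $t\le\min\{1,2t_k\}$. If $t_k<1$, then $2t_k$ would have been
accepted by Lemma~\ref{lem:step}. Hence $t_k=1$ and $x^k+s_k\in B$.
\end{proof}

Lemma~\ref{lem:sharp} requires $\omega$ of order $1/\kappa$. Waiting for this to happen at
the speed of gradient descent would take on the order of $\kappa\ln\kappa$ iterations. The
next lemma avoids that cost. Its proof uses the freedom in $b$ once more, by comparing
the same iterates with a different weight $b$ at each scale of $S_k$.

\begin{lemma}\label{lem:window}
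Let Assumption~\ref{ass} hold and let $c_0=10^{-12}$. For $i\ge0$, put
\[
\Phi=\min\{F_i/2,\;c_0\Lambda\},\qquad Q=1+\sqrt{\kappa\Phi/F_i},\qquad m=\lceil200\,Q\rceil .
\]
Then $f_i-f_{i+m}>\Phi$.
\end{lemma}
\begin{proof}
Suppose that $f_i-f_{i+m}\le\Phi$, and let $W=\{i+2,\dots,i+m-1\}$. By
Lemma~\ref{lem:reg}(a), all iterations in $W$ are $\frac1{32}$-regular. For $k\in W$ we
have $F_k\ge F_i/2$, so Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:W}
\|g_k\|^2\ge\mu F_i,\qquad S_k\ge\frac{F_i}{2\kappa},\qquad
\sum_{k\in W}P_k\le4\Phi,\qquad\sum_{k\in W}S_k\le6\Phi .
\end{equation}
We shall contradict the lower bound on $S_k$. Say that $j$ has \emph{level $A$} if
$j-1,j\in W$ and $S_{j-1},S_j\le A$. Let $A_0=\min\{\Phi,F_i/\sqrt\kappa\}$.

\smallskip
\emph{Claim.} Let $j$ have level $A\le A_0$, let $p=\lceil14\sqrt{\Phi/A}\,\rceil$, and
suppose that $j+2p\in W$. Then some index in $(j,j+2p]$ has level $A/2$.

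\smallskip
Put $\nu=\sqrt{A/\Lambda}\le10^{-6}$, and note that $2p\le30\sqrt{\Phi/A}$. Consider
$k\in(j,j+2p]$ such that $S_{k-2},S_{k-1}\le2A$. By Lemma~\ref{lem:reg}(b), iteration $k-1$
is $3\nu$-regular. By Lemma~\ref{lem:step}(b) and \eqref{eq:W},
\[
|1-\theta_k|=\frac{|g_k^\top g_{k-1}|}{\|g_k\|^2}
\le\frac{48\nu\sqrt{\mu L}\,A}{\mu F_i}\le48\nu\le\frac12 .
\]
Lemma~\ref{lem:step}(c) gives $G_k\le10A$ and $S_k\le18A$. Hence iteration $k$ is
$9\nu$-regular, and a second application of Lemma~\ref{lem:step}(c) gives
\begin{equation}\label{eq:pert}
E_k(b)\le bE_{k-1}(b)+3420\,\nu A\qquad\text{for all }b\in[0,1].
\end{equation}
The sum of $2p$ such error terms is at most $102600\sqrt{\Phi/\Lambda}\,A\le A/8$. Since
$E_k(1)=S_k$, induction on $k$ with $b=1$ shows that $S_k\le9A/8$, and that
\eqref{eq:pert} holds, for all $k\in(j,j+2p]$.

We now iterate \eqref{eq:pert} with $b=1-3/p$, starting from $E_j(b)\le S_j\le A$. For
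$k\in(j+p,j+2p]$ we obtain
\[
S_k-\frac3pP_k\le e^{-3}A+\frac A8\le\frac A4 .
\]
By \eqref{eq:W}, this range contains two consecutive indices whose values of $P$ add up
to at most $8\Phi/(p-1)\le16\Phi/p$. At both of them $S_k\le A/4+48\Phi/p^2\le A/2$. The
claim is proved.

\smallskip
Let $p_0=\lceil12\Phi/A_0\rceil$. Since $\Phi/A_0=\max\{1,\sqrt\kappa\,\Phi/F_i\}\le Q$, we have
$p_0\le12Q+1$. By the last inequality in \eqref{eq:W}, one of the first $p_0+1$ indices of
$W$ has level $A_0$. From there we apply the claim with $A=A_0,A_0/2,A_0/4,\dots$, as long
as $A\ge F_i/(2\kappa)$. These applications advance the index by at most
\[
\frac{30}{1-2^{-1/2}}\sqrt{\frac{2\kappa\Phi}{F_i}}\le145\,Q
\]
in total. All the indices involved are thus at most $i+160\,Q$ and belong to $W$. We end
with an index of level smaller than $F_i/(2\kappa)$, which contradicts \eqref{eq:W}.
\end{proof}

We can now prove the main result. Below, $C$ denotes an absolute constant whose value
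may change from line to line.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, let $x^{-1}\ne x^0$ be arbitrary, and let $\chi$ be as in
\eqref{eq:chi}. For $\epsilon\in(0,1)$, let $k_\epsilon$ be the first index at which
Algorithm~\ref{alg} has $f(x^k)-f^\star\le\epsilon\,(f(x^0)-f^\star)$. Then
\begin{align}
k_\epsilon&\le C\sqrt\kappa\,\Big(1+\chi+\ln\frac1\epsilon\Big),\label{eq:main1}\\
k_\epsilon&\le\frac{\ln(1/\epsilon)}{2\ln(1/q)}
+C\sqrt\kappa\,\Big(\chi+\ln\kappa+\ln\Big(2+\ln\frac1\epsilon\Big)\Big).\label{eq:main2}
\end{align}
Moreover, at most $2+C\chi^2$ iterations of the whole run backtrack, and the first $k$
iterations use at most $2k+C(1+\chi^2)\ln\kappa$ function values.
\end{proposition}
\begin{proof}
Fix $i\ge0$ and put $\chi_i=\sqrt{F_i/\Lambda}$. We first show that the gap falls to
$F_i/2$ or below within $C\sqrt\kappa(1+\chi_i)$ further iterations.

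Suppose that $\chi_i\le\sqrt\kappa$. We apply Lemma~\ref{lem:window} repeatedly, as long as
the gap exceeds $F_i/2$. Each application lowers $f$ by at least
$\min\{F_i/4,c_0\Lambda\}$, so there are at most $C(1+\chi_i^2)$ of them. Each takes at most
\[
C\big(1+\sqrt\kappa\min\{1,1/\chi_i\}\big)\le2C\sqrt\kappa\min\{1,1/\chi_i\}
\]
iterations. The product of the two bounds is at most $C\sqrt\kappa(1+\chi_i)$.

Suppose instead that $\chi_i>\sqrt\kappa$. While $F_k>F_i/2$ we have $\|g_k\|^2\ge\mu F_i$.
Also $\|v_{i+1}\|\le2\sqrt{2F_i/\mu}$, by strong convexity. Proposition~\ref{prop:nc}, applied
from index $i+1$, shows that the gap is halved within $C\kappa\le C\sqrt\kappa\,\chi_i$
iterations.

After $j$ halvings, $\chi_i\le2^{-j/2}\chi$. Summing over $\lceil\log_2(1/\epsilon)\rceil$
halvings proves \eqref{eq:main1}.

To prove \eqref{eq:main2}, put $\lambda=\ln(1/\epsilon)$, $\xi=1/(140+\lambda)$ and
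$\omega=\xi^2/(300\kappa)$. Let $K\ge2$ be the first index with
$25\sqrt{F_{K-2}/\Lambda}\le\omega$. By \eqref{eq:main1},
\[
K\le2+C\sqrt\kappa\,\big(1+\chi+\ln(1+25\chi/\omega)\big)
\le C\sqrt\kappa\,\big(\chi+\ln\kappa+\ln(2+\lambda)\big).
\]
By Lemma~\ref{lem:reg}(a), all iterations $k\ge K$ are $\omega$-regular, and
Lemma~\ref{lem:sharp} gives
\[
F_k\le\frac{\|g_k\|^2}{2\mu}\le\frac{12\kappa}{\xi}\,\rho^{\,k-K}F_0 .
\]
Since $\kappa\ge2$, we have $2/q^2\le68$. With $1-q^2\le2\ln(1/q)$, this yields
\[
\rho\le q^2\big(1+68\xi(1-q^2)\big)\le q^{2(1-68\xi)} .
\]
Also $(1-68\xi)^{-1}\le1+136\xi$. Hence $F_k\le\epsilon F_0$ as soon as
\[
k-K\ge(1+136\xi)\,\frac{\lambda+\ln(12\kappa/\xi)}{2\ln(1/q)} .
\]
Now \eqref{eq:main2} follows from $\xi\lambda\le1$ and \eqref{eq:q}.

Finally, if $k\ge2$ and $t_k<1$, then $f_{k-2}-f_{k+1}>\Lambda/800^2$ by
Lemma~\ref{lem:reg}(a). These differences add up to at most $3F_0$, which bounds the number
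of backtracking iterations. The inequalities \eqref{eq:T} use only strong convexity, so
they hold at every iteration. With the descent lemma they give
\[
f(\gamma_k(t))-f_k\le-tG_k-t^2\beta_kN_k
+\kappa\Big(t^2G_k+9t^4\big(G_k+\tfrac12\beta_kN_k\big)\Big).
\]
For $t\le1/(3\kappa)$ the right-hand side is at most $-tG_k/3$. Thus no iteration makes more
than $\log_2(6\kappa)$ backtracks.
\end{proof}

\begin{remark}
The leading term of \eqref{eq:main2} is optimal among bounds that do not depend on $n$. By
\cite[Theorem~2.1.13]{nesterov}, there is a quadratic on $\ell_2$ with curvature in
$[\mu,L]$ on which every sequence with
$x^k\in x^0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ satisfies
$F_k\ge\frac\mu2q^{2k}\|x^0-x^\star\|^2$. Since $F_0\le\frac L2\|x^0-x^\star\|^2$, such a
sequence has
\[
k_\epsilon\ge\frac{\ln(1/\epsilon)-\ln\kappa}{2\ln(1/q)} .
\]
Algorithm~\ref{alg} produces a sequence of this kind whenever $v_0$ is parallel to $g_0$.
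The remark does not concern fixed small dimension, where restarted conjugate gradient
and quasi-Newton methods can be superlinear.
\end{remark}

\section{Conclusions}\label{sec:concl}

A heavy-ball method can be globalized by the parabolic search of \cite{dlm} without losing
Polyak's rate, and it needs no tuning to attain that rate. The reason is that the weight
$N_k/(N_k+2Z_k)$ contracts the energies of all constant weights at once. The same fact
gives the bound on quadratics, the local rate at nonsingular minimizers, and a global
bound with the optimal leading constant.

Some limits should be noted. The global accelerated bound needs a Lipschitz Hessian,
and we claim no acceleration for functions that only have a Lipschitz gradient. We do not
know whether the linear dependence on $\chi$ is necessary. The absolute constants in the
lower-order terms are large, and we have not tried to reduce them. Finally, the results
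are theoretical, and the method has yet to be tested numerically.

\end{document}
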